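\documentclass[12pt]{article}

\usepackage{times}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{algorithm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{Optimal Compression of Empirical Measures \\ (In Any Dimension)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine how many weighted data points are needed to approximate an empirical measure uniformly over a class of functions. For every class and every accuracy $\eps$, the worst-case number lies between $v(2\eps)/2$ and $100\,v(\eps/2)$, where $v$ is the scale-sensitive shattering dimension of the absolutely convex hull of the class. In geometric terms, the approximate Carath\'eodory and Radon numbers of any subset of a normed space agree up to absolute constants in size and scale. There are no logarithmic factors and no assumptions on the dimension or on the growth of $v$. For i.i.d.\ samples we prove a further lower bound, which gives a necessary and sufficient condition for compression to $o(n)$ points. We show that compression sizes add, up to constants, when a fixed number of classes is treated simultaneously, that compressions can be made unbiased, and that equal weights are inferior to general weights at polynomial rates faster than $1/l$ for $l$ points but not at slower ones. A randomized algorithm attains the bound without knowing $v$. In a reproducing kernel Hilbert space the optimal error is governed by a single eigenvalue. Every Donsker class can be compressed at accuracy $o(n^{-1/2})$, and we end with an example showing that the converse fails.
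\end{abstract}

\newpage
\tableofcontents

\section{Introduction}
A statistical method usually depends on the empirical measure $P_n$ only through the averages $P_nf$ of functions in some class $\F$, and it needs these only to a limited accuracy. It is then natural to replace $P_n$ by a weighted average over a few of the data points. Gr\"unew\"alder \cite{GRU22} studies this problem when $\F$ is the unit ball of a finite dimensional reproducing kernel Hilbert space (RKHS). His guarantees rest on a ball around the mean embedding inside the convex hull of the embedded data. Compact sets in infinite dimensions contain no balls, and he leaves open what governs compression there. We answer this question for arbitrary classes of functions.

Let $\X$ be a set and $\F$ a non-empty class of real functions on it with $\sup_{f\in\F}|f(x)|<\infty$ for each $x$. For a finitely supported signed measure $a$ write
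\[
af=\sum_x a(x)f(x),\qquad \|a\|=\sup_{f\in\F}|af|,\qquad \|a\|_1=\sum_x|a(x)|.
\]
If $\F$ is the unit ball of an RKHS, then $\|P-Q\|$ is the distance between the mean embeddings of $P$ and $Q$. If $\X$ is a subset of a normed space and $\F$ is the dual unit ball, it is the distance between their barycenters.

An \textit{$\eps$-compression} of a finitely supported probability measure $P$ is a probability measure $Q$ with $\supp Q\subset\supp P$ and $\|P-Q\|\le\eps$. Its \textit{size} is its number of atoms. For non-empty $A\subset\X$, let $m(\eps,A)$ be the least number such that every finitely supported probability measure on $A$ has an $\eps$-compression of at most that size.

We compare this with a combinatorial quantity. A finite set $I$ is \textit{$\eps$-shattered} if
\[
\|\mu-\nu\|\ge\eps\quad\text{for all probability measures $\mu,\nu$ on disjoint subsets of $I$.}
\]
Let $v(\eps,A)\geq 1$ be the supremum of the cardinalities of the $\eps$-shattered subsets of $A$. Thus, among any $v(\eps,A)+1$ points of $A$ there are two disjoint groups whose convex hulls are less than $\eps$ apart, which is an approximate form of Radon's theorem. Up to a constant factor, $v$ is the fat-shattering dimension of the closed absolutely convex hull of $\F$ (see Lemma~\ref{lem:split}). We omit $A$ when $A=\X$.

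\subsection{The size of an optimal compression}
In a $d$-dimensional RKHS, Carath\'eodory's theorem compresses to $d+1$ points, and the VC-dimension is $d$. This is pointed out in \cite[Sec.~1.8]{GRU22} as a parallel to sample compression schemes. Our main result, Theorem~\ref{thm:main}, shows that the parallel holds for every class and at every scale:
\begin{equation}\label{eq:main}
\tfrac12\,v(2\eps,A)\ \le\ m(\eps,A)\ \le\ 100\,v(\eps/2,A).
\end{equation}
The scales $2\eps$ and $\eps/2$ can be replaced by $(1\pm\eta)\eps$, with constants of order $\eta$ on the left and $\log(2/\eta)$ on the right. The set $A$ may be the data set itself. Then \eqref{eq:main} says that the data can be compressed essentially as well as their hardest subset allows.

For example, if $v(\eps)$ is of order $\eps^{-p}$ with $p<2$, then order $n^{p/2}$ points are sufficient, and in the worst case necessary, for the statistical accuracy $n^{-1/2}$. The distance of the embedded data from finite dimensional subspaces, which is considered in \cite[Sec.~1.7]{GRU22}, gives only an upper bound. For an orthonormal sequence that distance does not decay at all, while $v(\eps)$ is of order $\eps^{-2}$.

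The usual route to such bounds is to halve the support repeatedly. Every round moves a constant fraction of the mass, so the errors of the rounds add up. We split the \textit{mass} instead. The convex hull of $20v$ random points can be far from $P$, but with constant probability it is $\eps$-close to a measure that makes up half of $P$. Repeating this on the other half gives groups of $20v$ points with masses $1/2,1/4,1/8,\dots$. We then merge the groups, starting with the lightest. Each merge costs an error proportional to the mass involved, so the total error is a geometric series.

\subsection{Samples from a distribution}
The lower bound in \eqref{eq:main} concerns the hardest measure on $A$. The same is true of the lower bound of Phillips and Tai \cite{PHIL20}, and \cite[Sec.~1.7]{GRU22} raises the problem of finding versions for i.i.d.\ samples. Theorem~\ref{thm:iid} is such a version. Together with \eqref{eq:main} it shows, for any distribution and any sequence $\eps_n$, that $P_n$ can be compressed to $o(n)$ points with error $o(\eps_n)$ if, and only if,
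\[
v(\eta\eps_n,\{X_1,\dots,X_n\})/n\to0\quad\text{in probability, for every }\eta>0.
\]
Allowing negative weights does not change this condition. At $\eps_n=n^{-1/2}$ one might expect it to be the Donsker property. It follows from that property (Proposition~\ref{prop:donsker}) but is strictly weaker (Section~\ref{sec:example}).

\subsection{Simultaneous compression, coresets and bias}
Least-squares regression needs one compression that works for several quantities at once, and \cite[Sec.~3.4]{GRU22} treats particular combinations of these. Theorem~\ref{thm:union} gives a general rule. For any two classes and an absolute constant $C$,
\[
m_{\F_1\cup\F_2}(C\eps)\le C\bigl(m_{\F_1}(\eps)+m_{\F_2}(\eps)\bigr).
\]
Hereditary discrepancy has no such stability under unions. The initial segments of two permutations of $n$ points have bounded hereditary discrepancy, while those of three can have discrepancy of order $\log n$ \cite{NNN12}.

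Another question in \cite[Sec.~1.7]{GRU22} is whether coresets, meaning averages with equal weights, are inherently weaker than convex combinations. If the optimal error with $l$ weighted points is of order $l^{-\alpha}$, then Proposition~\ref{prop:equal} shows that coresets attain the same order for $\alpha<1$ and exactly the order $1/l$ for $\alpha>1$. Finally, the analysis of divide-and-conquer methods in \cite[Sec.~4]{GRU22} is held up by the bias of the compression. Proposition~\ref{prop:unbiased} shows that unbiased compressions of optimal order exist.

\subsection{Implications for algorithms and kernels}
The proof of \eqref{eq:main} is a randomized algorithm that solves a polylogarithmic number of convex programs and does not need to know $v$ (Section~\ref{sec:algorithm}).

In an RKHS, let $\sigma_d$ be the supremum of $(\lambda_{\min}(K)/d)^{1/2}$ over all $d\times d$ kernel matrices $K$. This expression is used in \cite[Prop.~1]{GRU22}, with $d$ the dimension of the space, to bound the width of the convex hull. We show that in any RKHS the optimal error with $d$ points is at least $\sigma_{2d}$, and with $400d$ points at most $5\sigma_d$. For general classes we also show that any method which summarizes all data sets in $b$ bits can be replaced by $O(b)$ weighted data points, at the cost of a constant factor in the error. Both results are in Section~\ref{sec:applications}.

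\subsection{Literature}
Approximate versions of Carath\'eodory's theorem go back to Maurey \cite{PIS81}; see \cite{ABMT20} for related dimension-free results. They use the geometry of the ambient space and do not go below the rate $l^{-1/2}$. Faster rates follow from Kolmogorov widths \cite{NOV86} and, in an RKHS, from spectral decay \cite{HOL22,HAY26}. Coresets with equal weights are usually built by repeated halving \cite{MWW93,PHIL20,DWI21,SDM22,CAR25}.

The closest results for general norms come from discrepancy theory. Reis and Rothvoss \cite{RR22} bound the error of $l$ points by a sum of vector balancing constants over the sizes $2l,4l,8l,\dots$. This bound is never of smaller order than $1/l$, and the sum can diverge. Dadush, Nikolov, Talwar and Tomczak-Jaegermann \cite{DNTT18} characterize vector balancing by volumes up to a logarithmic factor. Mendelson \cite{MEN11} shows that samples have discrepancy $o(\sqrt n)$ for subgaussian classes that index a continuous Gaussian process.

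Scale-sensitive shattering characterizes uniform convergence \cite{ABCH97} and controls metric entropy \cite{MV03,RV06}. For uniformly bounded classes, a version of \eqref{eq:main} with logarithmic losses could be assembled from these entropy bounds and partial colouring \cite{BECK81}. We are not aware of an earlier characterization of $m(\eps,A)$ up to constants for general classes. Sample compression schemes \cite{FLOYD95} reconstruct labels and not averages, and we make no claim about them.

Several of our tools are borrowed. Lemma~\ref{lem:half} combines a margin version of the $\eps$-net theorem of Haussler and Welzl \cite{HW87} with the minimax theorem. In Lemma~\ref{lem:round}, the random objective is due to Eldan and Singh \cite{ES18}, and the idea that a dual optimum would otherwise predict random signs appears in work of Hopkins, Raghavendra and Shetty \cite{HRS22}. Lemma~\ref{lem:cells} is a form of a theorem of Rudelson and Vershynin \cite{RV06}. Turner, Liu and Rigollet \cite{TLR21} obtain lower bounds for coreset density estimators by counting subsamples, as we do in Theorem~\ref{thm:iid}. The step that removes all dependence on other scales is the splitting of the mass in Section~\ref{sec:combine}.

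\subsection{Preliminaries}\label{sec:prelim}
For finite $A\subset\X$, let $T(A)\subset\R^A$ be the closed absolutely convex hull of the restrictions of the functions in $\F$ to $A$. This set is compact, and $\|a\|=\max_{f\in T(A)}af$ for signed measures $a$ on $A$. Conversely, $T(A)$ contains every $f$ with $af\le\|a\|$ for all such $a$. For $I\subset A$, the set $T(I)$ is the coordinate projection of $T(A)$.

Call $a$ \textit{balanced} if its total mass is zero. A non-zero balanced $a$ equals $\frac12\|a\|_1(\mu-\nu)$ for probability measures $\mu,\nu$ with disjoint supports. Hence $I$ is $\eps$-shattered if, and only if,
\begin{equation}\label{eq:l1}
\|a\|\ge\tfrac{\eps}{2}\|a\|_1\quad\text{for all balanced $a$ on $I$.}
\end{equation}

\paragraph{Counting patterns.}
Let $x_1,\dots,x_N$ be points of a finite set $A$, possibly with repetitions. We say that $B\subset\{1,\dots,N\}$ is \textit{cut out} if there are $f\in T(A)$ and $t\in\R$ with $f(x_i)\ge t+\eps$ for $i\in B$ and $f(x_i)\le t$ for $i\notin B$.

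\begin{lemma}\label{lem:sauer}
If $v\ge v(\eps,A)$, then at most $\sum_{j\le v}\binom Nj$ sets are cut out.
\end{lemma}
\begin{proof}
Suppose that the sets which are cut out shatter an index set in the sense of Vapnik and Chervonenkis. The corresponding points are distinct. For probability measures $\mu,\nu$ on disjoint subsets of them there is an $f\in T(A)$ with $\mu f-\nu f\ge\eps$. So there are at most $v$ such points, and the Sauer--Shelah lemma applies.
\end{proof}

We use the standard bounds $\sum_{j\le v}\binom Nj\le(eN/v)^v$ for $1\le v\le N$, and $\sum_{j\le\alpha N}\binom Nj\le2^{h(\alpha)N}$ for $\alpha\le1/2$, where $h$ is the binary entropy. By Hoeffding's inequality, a Hamming ball of radius $N/4$ in $\{\pm1\}^N$ has at most $2^Ne^{-N/8}$ elements.

\paragraph{One linear constraint.}
The restriction to balanced measures in \eqref{eq:l1}, like any single linear constraint, matters only up to a constant factor.

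\begin{lemma}\label{lem:split}
(i) Every $\eps$-shattered set of $2N$ points has a subset $I$ of $N$ points with $\|a\|\ge\frac\eps2\|a\|_1$ for all signed measures $a$ on $I$. Equivalently, $T(I)\supset[-\eps/2,\eps/2]^I$.

(ii) Adding one function to $\F$ increases $v(\eps,A)$ to at most $2v(\eps,A)+1$.
\end{lemma}
\begin{proof}
Let $a_1,a_2$ have disjoint supports and satisfy $\|a_j\|<\frac\eps2\|a_j\|_1$. For any function $g$, some non-trivial combination $a=c_1a_1+c_2a_2$ has $ag=0$. Since the supports are disjoint, $\|a\|<\frac\eps2\|a\|_1$.

For (i), split the set into halves. If both failed the inequality, the above with $g=1$ would contradict \eqref{eq:l1}. For (ii), split any $2v(\eps,A)+2$ points into halves. Each half carries a balanced $a_j$ as above, and we take $g$ to be the added function.
\end{proof}

\section{Compressing down to the shattering dimension}\label{sec:main}
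In the next two subsections $A$ is finite, $T=T(A)$, $\eps>0$, and $v$ is an integer with $v\ge v(\eps,A)$.

\subsection{Approximating half of the mass}
A random sample can miss a few light but distant points which pull $P$ away from the convex hull of the sample. We therefore allow half of the mass to be set aside. For a probability measure $P$ on $A$ and $S\subset A$, consider the convex program
\begin{equation}\label{eq:prog1}
\text{minimize }\|Q-R\|\ \text{ over probability measures $Q\le2P$ and $R$ with }\supp R\subset S.
\end{equation}

\begin{lemma}\label{lem:half}
Let $S$ consist of $20v$ independent draws from $P$. With probability at least $0.3$, the value of \eqref{eq:prog1} is at most $\eps$.
\end{lemma}
\begin{proof}
\textbf{(a)} Call $S$ bad if $P(f\ge\max_Sf+\eps)\ge1/2$ for some $f\in T$. Draw $5v$ further independent points from $P$. Given a bad $S$ and such an $f$, all the new points fall into $\{f\ge\max_Sf+\eps\}$ with probability at least $2^{-5v}$. In that case the last $5v$ of the $25v$ indices are cut out.

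By exchangeability, all index sets of size $5v$ have the same probability of being cut out. By Lemma~\ref{lem:sauer}, this probability is at most $(25e)^v/\binom{25v}{5v}\le(25e)^v5^{-5v}$. Therefore
\[
\Pr(S\text{ is bad})\le\bigl(32\cdot25e/3125\bigr)^v<0.7 .
\]

\textbf{(b)} Suppose that $S$ is not bad, and fix $f\in T$. Let $Q$ be $P$ conditioned on $\{f<\max_Sf+\eps\}$. This event has probability greater than $1/2$, so $Q\le2P$. Let $R$ be the point mass at a maximizer of $f$ in $S$. Then $(Q-R)f\le\eps$. The function $(Q-R)f$ is bilinear in $(Q,R)$ and $f$, and both domains are compact and convex. By the minimax theorem,
\[
\min_{Q,R}\|Q-R\|=\max_{f\in T}\min_{Q,R}\,(Q-R)f\le\eps. \qedhere
\]
\end{proof}

\subsection{Removing points}
One approximate Radon partition lets us remove one point. The next lemma finds a single move that removes a fixed proportion of the points. Let $x_1,\dots,x_N\in A$ be distinct, and identify $u\in\R^N$ with $\sum_iu_i\delta_{x_i}$. Given bounds $a_i<0<b_i$ and signs $\xi\in\{\pm1\}^N$, consider
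\begin{equation}\label{eq:prog2}
\text{maximize }\ \tfrac\eps2\textstyle\sum_i\xi_iu_i-\|u\|\ \text{ subject to }\ \sum_iu_i=0,\ \ a_i\le u_i\le b_i .
\end{equation}
We call the coordinate $i$ \textit{saturated} if $u_i\in\{a_i,b_i\}$.

\begin{lemma}\label{lem:round}
Every maximizer $u$ of \eqref{eq:prog2} satisfies $\|u\|\le\frac\eps2\|u\|_1$. If $N\ge20v$ and $\xi$ is uniformly distributed, then with probability at least $0.3$ every maximizer has more than $N/8$ saturated coordinates.
\end{lemma}
\begin{proof}
\textbf{(a)} The first claim holds because $u=0$ is feasible, so the maximum is non-negative.

\textbf{(b)} The objective equals $\min_{f\in T}\sum_i(\frac\eps2\xi_i-f(x_i))u_i$. By the minimax theorem there is an $f\in T$ such that every maximizer $u$ also maximizes the linear function $\sum_i(\frac\eps2\xi_i-f(x_i))u_i$ over the feasible set. Mass can be shifted in both directions between two unsaturated coordinates, so their coefficients are equal. Thus, if $J$ is the set of saturated coordinates, there is a $t\in\R$ with
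\begin{equation}\label{eq:interp}
f(x_i)=t+\tfrac\eps2\xi_i\quad\text{for all }i\notin J .
\end{equation}

\textbf{(c)} We count the $\xi$ for which \eqref{eq:interp} holds with some $f\in T$, $t\in\R$ and $|J|\le N/8$. There are at most $2^{h(1/8)N}$ choices of $J$, and at most $2^{N/8}$ choices of the signs on $J$. Outside $J$, the positive signs form a set that is cut out of $(x_i)_{i\notin J}$. By Lemma~\ref{lem:sauer} this leaves at most $2^{h(1/20)N}$ choices. Since $h(1/8)+1/8+h(1/20)<0.955$ and $N\ge20$, these $\xi$ have probability at most $2^{-0.9}<0.7$.
\end{proof}

\begin{corollary}\label{cor:merge}
Let $\mu$ be a non-negative measure on $A$ with mass $w$ and at most $40v$ atoms. There is a non-negative measure $\mu'$ of mass $w$, supported on at most $20v$ of these atoms, with $\|\mu-\mu'\|\le\frac{11}{2}\eps w$.
\end{corollary}
\begin{proof}
If $\mu$ has $N>20v$ atoms $x_i$, apply Lemma~\ref{lem:round} with $b_i=-a_i=\mu(x_i)$. Both $\mu+u$ and $\mu-u$ are non-negative, have mass $w$, and lie within $\eps w/2$ of $\mu$. Each saturated coordinate vanishes in one of them, so one of them has fewer than $15N/16$ atoms. Since $(15/16)^{11}<1/2$, at most $11$ such steps are needed.
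\end{proof}

\subsection{Combining the two steps}\label{sec:combine}
\begin{theorem}\label{thm:main}
Let $A\subset\X$ be any non-empty set and $\eps>0$. For every $\eta\in(0,1)$ and every integer $s\ge0$,
\[
m\bigl((1-\eta)\eps,A\bigr)\ge\eta\,v(\eps,A)
\quad\text{and}\quad
m\bigl((1+11\cdot2^{-s})\eps,A\bigr)\le20(s+1)\,v(\eps,A).
\]
In particular, $\frac12v(2\eps,A)\le m(\eps,A)\le100\,v(\eps/2,A)$.
\end{theorem}
\begin{proof}
\textbf{(a)} Let $P$ be uniform on an $\eps$-shattered set of $d$ points, and let $Q$ be a probability measure on $l$ of them. Then $\|P-Q\|_1\ge2(1-l/d)$, and \eqref{eq:l1} gives
\begin{equation}\label{eq:lower}
\|P-Q\|\ge\eps(1-l/d).
\end{equation}
This proves the lower bound.

\textbf{(b)} For the upper bound assume that $v=v(\eps,A)$ is finite, and fix $P$. We work inside the finite set $\supp P$. Let $D$ be the largest value of $\|\delta_x-\delta_y\|$ on this set, and let $\ell>s$ be an integer.

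Put $P^{(0)}=P$. For $j=1,\dots,\ell$, Lemma~\ref{lem:half} gives probability measures $Q_j\le2P^{(j-1)}$ and $R_j$ such that $R_j$ has at most $20v$ atoms and $\|Q_j-R_j\|\le\eps$. Then $P^{(j)}=2P^{(j-1)}-Q_j$ is again a probability measure, and
\[
P=\sum_{j=1}^{\ell}2^{-j}Q_j+2^{-\ell}P^{(\ell)} .
\]
Pick $x_0\in\supp P$ and let $\nu_\ell=2^{-\ell}\delta_{x_0}$. Then
\begin{equation}\label{eq:layers}
\Bigl\|P-\sum_{j=1}^{\ell}2^{-j}R_j-\nu_\ell\Bigr\|\le\eps+2^{-\ell}D .
\end{equation}

\textbf{(c)} Now go through $j=\ell,\ell-1,\dots,s+1$. Suppose that $\nu_j$ has mass $2^{-j}$ and at most $20v$ atoms. Then $2^{-j}R_j+\nu_j$ has mass $2^{-j+1}$ and at most $40v$ atoms. Corollary~\ref{cor:merge} gives a measure $\nu_{j-1}$ of mass $2^{-j+1}$ with at most $20v$ atoms and
\[
\|2^{-j}R_j+\nu_j-\nu_{j-1}\|\le11\cdot2^{-j}\eps .
\]
The probability measure $Q=\sum_{j\le s}2^{-j}R_j+\nu_s$ has at most $20(s+1)v$ atoms, all in $\supp P$. Adding the errors to \eqref{eq:layers} gives
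\begin{equation}\label{eq:total}
\|P-Q\|\le(1+11\cdot2^{-s})\eps+2^{-\ell}D .
\end{equation}
The probability measures on $\supp P$ with at most $20(s+1)v$ atoms form a compact set, so we can let $\ell\to\infty$. The last statement follows with $\eta=1/2$ and $s=4$.
\end{proof}

It is sometimes easier to fix the size and ask for the error. Let $\err(l)$ be the supremum, over finitely supported $P$, of the least error of a compression of size at most $l$. Put $\rho_d=\inf\{\eps>0:v(\eps)\le d\}$. The sequence $\rho_d$ is non-increasing, and $\rho_1=\sup_{x,y}\|\delta_x-\delta_y\|$. By \eqref{eq:lower} and the cases $s=0$ and $s=4$,
\begin{equation}\label{eq:err}
\err(d)\ge\tfrac12\rho_{2d},\qquad \err(20d)\le12\rho_d,\qquad \err(100d)\le\tfrac{27}{16}\rho_d .
\end{equation}

\section{Compressing an i.i.d.\ sample}\label{sec:iid}
Let $X_1,X_2,\dots$ be i.i.d.\ with law $P$. Whenever we consider such samples, we assume that $\F$ is a countable class of measurable functions. It is enough that a countable subclass defines the same seminorm, as for the unit ball of a separable RKHS. Let $V_n(\eps)=v(\eps,\{X_1,\dots,X_n\})$, and let $M_n(\eps)$ be the least size of an $\eps$-compression of $P_n$. Define $M_n^\pm(\eps)\le M_n(\eps)$ in the same way, but allowing arbitrary real weights.

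Theorem~\ref{thm:main} gives $M_n(2\eps)\le100\,V_n(\eps)$. Its lower bound does not apply to $P_n$, because the other sample points might compensate for the removal of a shattered subset. The next theorem shows that this is unlikely.

\begin{theorem}\label{thm:iid}
For all $\eps>0$, $d\ge1$ and $1\le l\le n$,
\[
\Pr\Bigl(V_n(\eps)\ge d\ \text{ and }\ M_n^\pm\Bigl(\frac{\eps d}{32n}\Bigr)\le l\Bigr)\le2\sqrt n\,\Bigl(\frac{104\,n}{l}\Bigr)^{l}e^{-d/8}.
\]
\end{theorem}
\begin{proof}
\textbf{(a)} Draw $Z_1,\dots,Z_{2n}$ independently from $P$, and an independent uniformly random $n$-element subset $B$ of $\{1,\dots,2n\}$. Then $(Z_i)_{i\in B}$ is an i.i.d.\ sample. Denote its empirical measure by $P_B$. We condition on $Z_1,\dots,Z_{2n}$. The event in question is empty unless there is a set $I$ of $d$ indices whose points are distinct and $\eps$-shattered. Fix such an $I$, independently of $B$.

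\textbf{(b)} We pass to a smaller seminorm. For $\xi\in\{\pm1\}^I$, the functional $a\mapsto\frac\eps2\sum_{i\in I}\xi_ia(Z_i)$ on the balanced measures on $\{Z_i:i\in I\}$ is bounded by $\|a\|$, by \eqref{eq:l1}. Extend it by the Hahn--Banach theorem to a functional $\psi_\xi$ on all signed measures on $\{Z_1,\dots,Z_{2n}\}$, keeping this bound. Let $|a|_*=\max_\xi|\psi_\xi(a)|\le\|a\|$. If two $n$-element sets $B,B'$ agree outside $I$, then
\[
|P_B-P_{B'}|_*=\frac{\eps}{2n}\,|B\triangle B'|\le r,\qquad\text{where } r=\frac{\eps d}{2n}.
\]

\textbf{(c)} Fix the set $B\setminus I$ and a set $S$ of $l$ indices. Let $E_S$ be the span of $\{\delta_{Z_i}:i\in S\}$. Consider those $B$ for which some element of $E_S$ lies within $r/16$ of $P_B$. Among them choose a maximal family with $|B\triangle B'|>d/4$ for all distinct members. The corresponding elements of $E_S$ have mutual $|\cdot|_*$-distances in $(r/8,9r/8]$. Modulo the null space of $|\cdot|_*$ they lie in a normed space of dimension at most $l$, so by comparing volumes there are at most $19^l$ of them. By maximality, the sets $B$ under consideration lie in $19^l$ Hamming balls of radius $d/4$. Their number is therefore at most $19^l2^de^{-d/8}$.

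\textbf{(d)} Sum over the at most $2^{2n-d}$ choices of $B\setminus I$ and the at most $(2en/l)^l$ choices of $S$, and divide by $\binom{2n}{n}\ge4^n/(2\sqrt n)$. The claim follows since $r/16=\eps d/(32n)$ and $38e<104$.
\end{proof}

\begin{corollary}\label{cor:iid}
For any sequence $\eps_n>0$ the following are equivalent, where convergence is in probability.
\begin{enumerate}
\item $V_n(\eta\eps_n)/n\to0$ for every $\eta>0$.
\item $M_n(\eta\eps_n)/n\to0$ for every $\eta>0$.
\item $M_n^\pm(\eta\eps_n)/n\to0$ for every $\eta>0$.
\end{enumerate}
\end{corollary}
\begin{proof}
The first statement implies the second by Theorem~\ref{thm:main}, and the second implies the third. Assume the third, and fix $\eta>0$ and $\alpha\in(0,1)$. Choose $\beta\in(0,1)$ with $\beta\log(104/\beta)<\alpha/8$. Theorem~\ref{thm:iid} with $d=\lceil\alpha n\rceil$ and $l=\lfloor\beta n\rfloor$ gives
\[
\Pr\bigl(V_n(\eta\eps_n)\ge\alpha n\bigr)\le\Pr\bigl(M_n^\pm(\alpha\eta\eps_n/32)>l\bigr)+o(1)\to0. \qedhere
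\]
\end{proof}

\begin{remark}
For a fixed $P$, our upper and lower bounds match only at sizes proportional to $n$. At smaller sizes $V_n$ alone cannot determine $M_n$. For instance, if $P$ has an atom $x_0$ with $f(x_0)=Pf$ for all $f\in\F$, then one point achieves the error $\|P_n-P\|$ as soon as $x_0$ has been drawn, whatever the rest of the sample looks like.
\end{remark}

\section{Related approximation problems}\label{sec:related}

\subsection{Simultaneous compression}
Compressions for two classes generally use different points, and neither needs to be accurate for the other class. Theorem~\ref{thm:main} reduces the problem to bounding the shattering dimension of a union. A direct covering argument would bring in the diameters of the classes. We avoid this by showing that, up to a small cube, $2T$ is covered by few translates of $T$.

For $T\subset\R^N$ let $T_I$ be the projection onto the coordinates in $I$. Volumes are taken in $\R^I$, and a non-empty subset of $\R^\emptyset$ has volume one. Let $U=[-1/2,1/2]^N$.

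\begin{lemma}\label{lem:cells}
Let $T\subset\R^N$ be non-empty, compact, convex and symmetric. Suppose that $T_I\supset U_I$ only if $|I|\le v$. Then, for every $J\subset\{1,\dots,N\}$,
\[
\vol T_J\le\sum_{I\subset J,\ |I|\le v}\vol T_I .
\]
\end{lemma}
\begin{proof}
Let $K$ be compact and convex, and let $e_j$ be a coordinate vector. A chord of $K$ parallel to $e_j$ of length $t$ meets $K\cap(K-e_j)$ in length $(t-1)^+$. So $\vol K$ is at most the volume of the projection of $K$ along $e_j$ plus the volume of $K\cap(K-e_j)$.

Start from $T_J$ and apply this, for each $j\in J$ in turn, to all sets obtained so far. This gives $\vol T_J\le\sum_{I\subset J}\vol K^I$, where $K^I\subset\R^I$ arises by intersecting at the coordinates in $I$ and projecting at the others. By convexity and induction over the steps, $K^I+[0,1]^I\subset T_I$. If $K^I$ is non-empty, then $T_I$ contains a translate of $U_I$. By symmetry and convexity it then contains $U_I$, so $|I|\le v$.
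\end{proof}

\begin{lemma}\label{lem:doubling}
Under the assumptions of Lemma~\ref{lem:cells}, for every $r>0$ there is a set $\Gamma$ of at most $5^v(1+5/r)^N$ points with $2T\subset\Gamma+T+rU$.
\end{lemma}
\begin{proof}
Adding to a compact convex set a coordinate segment of length $r$ increases its volume by $r$ times the volume of its projection along that segment. By induction, $\vol(T+rU)=\sum_Ir^{N-|I|}\vol T_I$. Using this for $5T$ and applying Lemma~\ref{lem:cells},
\begin{align*}
\vol(5T+rU)&\le\sum_{|I|\le v}\vol T_I\sum_{J\supset I}5^{|J|}r^{N-|J|}
=\sum_{|I|\le v}5^{|I|}(r+5)^{N-|I|}\vol T_I\\
&\le5^v(1+5/r)^N\vol(T+rU).
\end{align*}
Let $\Gamma\subset2T$ be maximal such that the sets $z+\frac12(T+rU)$, $z\in\Gamma$, are disjoint. These sets lie in $\frac12(5T+rU)$, which bounds $|\Gamma|$. Maximality and symmetry give the covering.
\end{proof}

\begin{theorem}\label{thm:union}
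Let $\F=\F_1\cup\dots\cup\F_L$. For every non-empty $A\subset\X$ and $\eps>0$,
\[
v_\F(180L^2\eps,A)\le10\sum_{i=1}^Lv_{\F_i}(\eps,A),\qquad
m_\F(720L^2\eps,A)\le2000\sum_{i=1}^Lm_{\F_i}(\eps,A).
\]
\end{theorem}
\begin{proof}
By scaling let $\eps=1$, and let $w=\sum_iv_{\F_i}(1,A)$. Suppose that $2N$ points of $A$ are $180L^2$-shattered for $\F$. Keep the $N$ points given by Lemma~\ref{lem:split}(i). Let $T^i\subset\R^N$ be the closed absolutely convex hull of $\F_i$ on these points, and let $T=T^1+\dots+T^L$. This sum is closed and convex and contains each $T^i$, so $T\supset180L^2U$.

Each $T^i$ satisfies the assumption of Lemma~\ref{lem:cells} with $v=v_{\F_i}(1,A)$. Apply Lemma~\ref{lem:doubling} with $r=30L$ and add the $L$ inclusions. This gives a set $\Gamma$ with $|\Gamma|\le5^we^{N/6}$ and
\[
2T\subset\Gamma+T+30L^2U\subset\Gamma+\tfrac76T .
\]
Comparing volumes, $2^N\le5^we^{N/3}$, so $N\le4.5w$. Hence $v_\F(180L^2,A)\le9w+1\le10w$. For the second claim, apply the first at scale $2\eps$ and use both sides of \eqref{eq:main}.
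\end{proof}

Different accuracies for different classes are obtained by rescaling the classes. The seminorms need not be Hilbertian. For example, one compression can approximate a covariance operator in operator norm and a weighted mean embedding in the RKHS norm.

\subsection{Coresets with equal weights}
Define $\err_{=}(l)$ like $\err(l)$, but allow only measures $\frac1l\sum_{j\le l}\delta_{y_j}$ with $y_j\in\supp P$. Points may be repeated, as in kernel herding. The upper bound below is the usual iterated partial colouring argument, run with Lemma~\ref{lem:round}.

\begin{proposition}\label{prop:equal}
If $\rho_1<\infty$, then for every $l\ge1$,
\[
\frac1{4l}\max_{d\le l}d\rho_d\ \le\ \err_{=}(l)\ \le\ \frac{650}{l}\sum_{d=1}^l\rho_d .
\]
\end{proposition}
\begin{proof}
\textbf{(a)} For $d\le l$ and $0<\eps<\rho_d$ there are $d+1$ points that are $\eps$-shattered. Let $P$ give mass $1/(2l)$ to $d$ of them and the rest to the last. Every admissible $Q$ has $\|P-Q\|_1\ge d/(2l)$, and \eqref{eq:l1} gives the lower bound.

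\textbf{(b)} Let $\Sigma=\sum_{d\le l}\rho_d$. For $l<20$ the upper bound follows from $\err_{=}(l)\le\rho_1$. Otherwise \eqref{eq:err} gives a compression $Q$ of $P$ with at most $l$ atoms and error at most $12\rho_{\lfloor l/20\rfloor}\le480\Sigma/l$. It remains to round $z=lQ$ to an integer vector with the same sum.

Suppose that $z$ has $N\ge20$ non-integer coordinates. Apply Lemma~\ref{lem:round} to these, with $a_i=\lfloor z_i\rfloor-z_i$, $b_i=\lceil z_i\rceil-z_i$ and any $\eps>\rho_{\lfloor N/20\rfloor}$. Then $z+u$ has $N'<7N/8$ non-integer coordinates, and $\|u\|\le\eps N/2\le4\eps(N-N')$. Repeat until $N<20$. Up to an arbitrarily small amount, the errors add to at most
\[
4\sum_{j=1}^l\rho_{\lfloor j/20\rfloor\vee1}\le156\,\Sigma .
\]
Round the remaining coordinates up or down, preserving their sum. This costs at most $10\rho_1$. Dividing by $l$ completes the proof.
\end{proof}

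Suppose that $\err(l)$, or equivalently $\rho_l$, is of order $l^{-\alpha}$. Then $\err_{=}(l)$ is of order $l^{-\alpha}$ if $\alpha<1$ and of order $1/l$ if $\alpha>1$. For $\alpha=1$ its order lies between $1/l$ and $(\log l)/l$.

\subsection{Unbiased compression}
\begin{proposition}\label{prop:unbiased}
Let $P$ be a finitely supported probability measure and $v=v(\eps,\supp P)$. There is a random $2\eps$-compression $Q$ of $P$, of size at most $300v$, with $E(Q)=P$.
\end{proposition}
\begin{proof}
Let $\mathcal Q$ be the compact set of $2\eps$-compressions of size at most $300v$. If $P$ is not in its convex hull, then after scaling a separating functional we get a function $g$ with $Qg-Pg>2\eps$ for all $Q\in\mathcal Q$. By Lemma~\ref{lem:split}(ii), the class $\F\cup\{g\}$ has shattering dimension at most $3v$ on $\supp P$. Theorem~\ref{thm:main} for this class gives a $Q\in\mathcal Q$ with $|Qg-Pg|\le2\eps$, a contradiction.
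\end{proof}

Suppose that data embedded in an RKHS are split into $b$ equal batches, each compressed independently in this way. The errors are independent and centered, so their average has mean square at most $4\eps^2/b$. It is therefore enough to compress each batch to its own statistical accuracy $(b/n)^{1/2}$. For halving algorithms, unbiasedness is exploited in the same way in \cite{SDM22}.

\section{Computing a compression}\label{sec:algorithm}
Algorithm~\ref{alg:main} collects the steps in the proof of Theorem~\ref{thm:main} for $s=4$. We measure its cost by the number of convex programs solved. These are linear programs if $\F$ is finite, and second-order cone programs in the kernel matrix if $\F$ is the unit ball of an RKHS.

\begin{algorithm}[ht]
\caption{(Compression by splitting the mass)}\label{alg:main}
\medskip
Input: a measure $P$ whose support has diameter $D>0$, an accuracy $\eps$, an integer $v$.
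\begin{enumerate}
\item Let $\ell=5\vee\lceil\log_2(4D/\eps)\rceil$ and $P^{(0)}=P$.
\item For $j=1,\dots,\ell$: draw $20v$ points from $P^{(j-1)}$ and solve \eqref{eq:prog1} for $P^{(j-1)}$. Redraw until the value is at most $\eps$. Call the solution $(Q_j,R_j)$ and set $P^{(j)}=2P^{(j-1)}-Q_j$.
\item Let $\nu=2^{-\ell}\delta_{x_0}$ for some $x_0\in\supp P$.
\item For $j=\ell,\dots,5$: add $2^{-j}R_j$ to $\nu$. While $\nu$ has $N>20v$ atoms, draw signs and solve \eqref{eq:prog2} with bounds $\pm\nu(x_i)$. Redraw until more than $N/8$ coordinates are saturated, and replace $\nu$ by the sparser of $\nu\pm u$.
\item Return $\sum_{j\le4}2^{-j}R_j+\nu$.
\end{enumerate}
\end{algorithm}

The success of each draw can be checked, so $v$ need not be known. Let $P$ have $n\ge2$ atoms and fix $q\in(0,1)$. Run the algorithm with $v=1,2,4,\dots$, and abandon a run when one of its random steps has failed $\lceil3\log(12\ell/q)\rceil$ times. Return $P$ itself once $100v\ge n$.

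\begin{proposition}
This procedure solves $O(\ell\log(\ell/q)\log n)$ convex programs and always returns a $2\eps$-compression of $P$. With probability at least $1-q$, its size is at most
\[
200\,v(\eps,\supp P)\le400\,m(\eps/2,\supp P).
\]
\end{proposition}
\begin{proof}
A run has at most $12\ell$ random steps, and there are $O(\log n)$ runs. Any completed run satisfies \eqref{eq:total}, whatever the value of $v$. Its error is thus at most $(27/16+1/4)\eps$, and its size is at most $100v$. Consider the first power of two with $v\ge v(\eps,\supp P)$. By Lemmas~\ref{lem:half} and~\ref{lem:round}, each draw in that run fails with probability at most $0.7<e^{-1/3}$. So the run is abandoned with probability at most $q$.
\end{proof}

\section{Applications}\label{sec:applications}

\subsection{Mean embeddings}
Let $\F$ be the unit ball of an RKHS $\cH$ with kernel $k$, of any dimension. Then $\|a\|^2=a^\top Ka$, where $K$ is the kernel matrix of the atoms of $a$. Let $\sigma_d$ be the supremum of $(\lambda_{\min}(K)/d)^{1/2}$ over the kernel matrices of $d$ points. Let $\Lambda_d$ be the supremum, over all data sets, of the $d$-th largest eigenvalue of the empirical covariance operator $\frac1n\sum_ik(x_i,\cdot)\otimes k(x_i,\cdot)$.

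We use two known results. The first is the little Grothendieck inequality \cite[Sec.~5]{PIS12}: for every positive semi-definite matrix $M$ there is a diagonal matrix $\Delta\succeq M$ with $\tr\Delta\le\frac\pi2\max_\xi\xi^\top M\xi$, the maximum being over sign vectors. The second is restricted invertibility \cite{SS12}: if $y_1,\dots,y_n\in\R^{4d}$ and $\sum_iy_iy_i^\top$ is the identity, then $d$ of these vectors have a Gram matrix with smallest eigenvalue at least $d/n$.

\begin{corollary}
For every kernel and every $d\ge1$,
\[
\Lambda_{8d}^{1/2}\le\sigma_{2d}\le\err(d)\qquad\text{and}\qquad\err(400d)\le5\sigma_d\le5\Lambda_d^{1/2}.
\]
\end{corollary}
\begin{proof}
\textbf{(a)} If a kernel matrix of $2d$ points has smallest eigenvalue $\lambda>0$, then $a^\top Ka\ge\frac{\lambda}{2d}\|a\|_1^2$. The points are thus $2(\lambda/2d)^{1/2}$-shattered, and \eqref{eq:lower} gives $\err(d)\ge\sigma_{2d}$.

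\textbf{(b)} Suppose that $v(\eps)\ge4d$. By Lemma~\ref{lem:split}(i) there are $2d$ points with $a^\top Ka\ge\frac{\eps^2}4\|a\|_1^2$ for all $a$. Taking $a=K^{-1}\xi$ shows that $\xi^\top K^{-1}\xi\le4/\eps^2$ for all sign vectors $\xi$. So $K\succeq\Delta^{-1}$ for a positive diagonal $\Delta$ with $\tr\Delta\le2\pi/\eps^2$. The $d$ smallest diagonal entries of $\Delta$ are at most $2\pi/(d\eps^2)$. The corresponding submatrix of $K$ shows that $\sigma_d^2\ge\eps^2/(2\pi)$. Hence $\rho_{4d}\le\sqrt{2\pi}\,\sigma_d$, and \eqref{eq:err} gives $\err(400d)\le5\sigma_d$.

\textbf{(c)} The covariance operator of $d$ points has the same non-zero eigenvalues as $K/d$, so $\sigma_d^2\le\Lambda_d$. Conversely, suppose that the $4d$-th eigenvalue $\lambda$ of the covariance operator of $x_1,\dots,x_n$ is positive. Project the elements $n^{-1/2}k(x_i,\cdot)$ onto the leading $4d$ eigenvectors and whiten them. This gives vectors $y_i$ as above, with $a^\top Ka\ge n\lambda\,|\sum_ia_iy_i|^2$ in the Euclidean norm. Restricted invertibility selects $d$ points whose kernel matrix has smallest eigenvalue at least $d\lambda$. Thus $\Lambda_{4d}\le\sigma_d^2$ for every $d$.
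\end{proof}

The spectrum of the covariance operator therefore still governs worst-case compression in infinite dimensions. The relevant eigenvalue is the one whose index is proportional to the number of points kept.

\subsection{Entropy bounds and sketches}
\begin{corollary}
Let $b\ge1$, and suppose that one of the following holds.
\begin{enumerate}
\item For every finitely supported probability measure $Q$, the absolutely convex hull of $\F$ can be covered by at most $e^b$ closed balls of radius $\eps$ in $L^1(Q)$.
\item There is a family of at most $e^b$ maps $\psi:\F\to\R$ such that every empirical measure $P$ satisfies $\sup_f|Pf-\psi(f)|\le\eps$ for one of them.\end{enumerate}
Then $m(16\eps)\le1700\,b$.
\end{corollary}
\begin{proof}
Let $2N$ points be $8\eps$-shattered. Choose greedily at least $e^{N/8}$ vectors $\xi\in\{\pm1\}^N$ with mutual Hamming distances greater than $N/4$.

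In the first case, let $Q$ be uniform on the set $I$ from Lemma~\ref{lem:split}(i). The functions $4\eps\xi$ lie in $T(I)$ and are more than $2\eps$ apart in $L^1(Q)$. In the second case, group the points into $N$ pairs and let $\xi$ select one point from each pair. By \eqref{eq:l1}, the resulting empirical measures are more than $2\eps$ apart.

In both cases $N\le8b$. So $v(8\eps)\le17b$, and \eqref{eq:main} applies.
\end{proof}

The second case covers every method that stores a data set in a fixed number of bits and answers all queries in $\F$. The first case turns an entropy bound at one scale into a compression bound at that scale. With the entropy bounds in \cite[Secs.~2.6, 2.7]{VW96}, it gives $m(\eps)=O(\eps^{-p/\alpha})$ for H\"older balls of smoothness $\alpha$ on $[0,1]^p$. It also gives $m(\eps)=O(\eps^{-2W/(W+2)})$ for uniformly bounded classes whose $L^2(Q)$ covering numbers are $O(\eps^{-W})$ uniformly in $Q$.

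\subsection{Donsker classes}
We return to the setting of Section~\ref{sec:iid}. Let $\F_\delta$ consist of the differences $f-f'$ of functions in $\F$ with $\operatorname{Var}_P(f-f')<\delta^2$. If $\F$ is $P$-Donsker, then it is totally bounded in the corresponding semimetric, and
\begin{equation}\label{eq:equi}
\begin{split}
&\lim_{\delta\to0}\limsup_{n\to\infty}\sqrt n\,E\|P_n-P\|_{\F_\delta}=0,\\
&\lim_{\delta\to0}\limsup_{n\to\infty}n^{-1/2}E\Bigl\|\sum_{i\le n}g_i(\delta_{X_i}-P)\Bigr\|_{\F_\delta}=0,
\end{split}
\end{equation}
where the $g_i$ are i.i.d.\ standard normal and independent of the sample \cite[Cor.~2.3.12, Lem.~2.9.1 and the proof of Thm.~2.9.2]{VW96}.

\begin{proposition}\label{prop:donsker}
If $\F$ is $P$-Donsker, then $M_n(\eta n^{-1/2})/n\to0$ in probability for every $\eta>0$.
\end{proposition}
\begin{proof}
Subtracting constants does not change the norm of a balanced measure, so assume that $Pf=0$ for all $f\in\F$. Let $f_1,\dots,f_N\in\F$ be such that each $f\in\F$ has $f-f_j\in\F_\delta$ for some $j$. Given the sample, choose $d=V_n(\eps)$ indices whose points are distinct and $\eps$-shattered. Identify $a\in\R^n$ with $\sum_ia_i\delta_{X_i}$. Let $\Pi$ be the orthogonal projection onto the vectors that are supported on the chosen indices and annihilate $1,f_1,\dots,f_N$. Its rank is at least $d-N-1$.

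For $g=(g_1,\dots,g_n)$ we have $\frac\eps2\|\Pi g\|_1\le\|\Pi g\|\le\|\Pi g\|_{\F_\delta}$. Taking expectations over $g$,
\[
E_g\|\Pi g\|_1=\sqrt{2/\pi}\,\sum_i\Pi_{ii}^{1/2}\ge\sqrt{2/\pi}\,(d-N-1).
\]
Also $E_g\|\Pi g\|_{\F_\delta}\le E_g\|g\|_{\F_\delta}$ by Jensen's inequality, since $g-\Pi g$ is centered and independent of $\Pi g$. With $\eps=\eta n^{-1/2}$ this gives
\[
\frac{E\,V_n(\eta n^{-1/2})}{n}\le\frac{N+1}n+\frac{\sqrt{2\pi}}{\eta\sqrt n}\,E\Bigl\|\sum_{i\le n}g_i\delta_{X_i}\Bigr\|_{\F_\delta}.
\]
Let $n\to\infty$ and then $\delta\to0$, and apply Corollary~\ref{cor:iid}.
\end{proof}

Letting $\eta$ tend to zero slowly gives compressions $Q_n$ of size $o(n)$, in probability, with $\sqrt n\|Q_n-P_n\|\to0$. The process $\sqrt n(Q_n-P)$ then has the same Gaussian limit as the empirical process.

\section{Example: Compression without a central limit theorem}\label{sec:example}
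The converse of Proposition~\ref{prop:donsker} is false, even for a class of sets on which $P_n$ converges at the rate $n^{-1/2}$. Let $\X$ be the disjoint union of blocks $B_1,B_2,\dots$, where $B_j$ has $2^j$ points, each of probability $4^{-j}$. Let $\F$ consist of the indicators of all sets that lie within a single block.

\begin{proposition}
The expected number of atoms of $P_n$ is at most $4\sqrt n$, and $E\|P_n-P\|\le3n^{-1/2}$. However, $\F$ is not $P$-Donsker.
\end{proposition}
\begin{proof}
\textbf{(a)} The expected number of atoms is at most $\sum_j\min(2^j,n2^{-j})\le4\sqrt n$.

\textbf{(b)} Let $Y_j=\sqrt n\sum_{x\in B_j}|P_n(x)-P(x)|$, so that $\sqrt n\|P_n-P\|\le\sup_jY_j$. The Cauchy--Schwarz inequality gives $EY_j\le2^j\cdot2^{-j}=1$. Replacing one observation $X$ by an independent copy $X'$ changes $Y_j$ by at most $n^{-1/2}(1_{B_j}(X)+1_{B_j}(X'))$. By the Efron--Stein inequality, $\operatorname{Var}Y_j\le2\cdot2^{-j}$. Hence
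\[
E\sup_jY_j\le1+\Bigl(\sum_j\operatorname{Var}Y_j\Bigr)^{1/2}\le1+\sqrt2 .
\]

\textbf{(c)} Given $\delta>0$, choose $j$ with $2^{-j}<\delta^2$. Since $0\in\F$, the indicators of all subsets of $B_j$ lie in $\F_\delta$. So $\sqrt n\|P_n-P\|_{\F_\delta}\ge Y_j/2$. By the central limit theorem and uniform integrability, $EY_j\to\sqrt{2/\pi}\,(1-4^{-j})^{1/2}>2/3$ as $n\to\infty$. Thus the first statement in \eqref{eq:equi} fails.
\end{proof}

\end{document}
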